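\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\EX}{\mathbb{E}}

\title{A Short Proof of the Error Bounds for\\ Model-based Offline Imitation Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial imitation avoids compounding errors, but it needs the dynamics of the environment. Park and Yang replace these with a model fitted to non-expert data, and bound the suboptimality of two algorithms so that the expert sampling error is multiplied by only one factor of the horizon. We give a single short proof of both bounds. It assigns one fixed test function to each policy, and uses only the flow equation and Hoeffding's inequality. For rewards in $[0,1]$ it attains the stated sampling constants, which the original proofs double, and it halves the model term. The bound for the second algorithm requires that discriminators be counted with repetition, and we show that it is false otherwise.
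\end{abstract}

\section{Introduction}
In imitation learning (IL), a learner watches an expert and tries to match its return without observing rewards. There are two common strategies: i) behavioral cloning (BC), which fits the expert's actions and whose error can be amplified by the square of the horizon \cite{ross}, and ii) adversarial IL, which matches visitation distributions and loses only one factor of the horizon, but needs access to the dynamics \cite{gail,ajks}.

Park and Yang \cite{py} make the second strategy offline by running it in a learned model. Their Algorithm 1 discriminates between state-action pairs. Their Algorithm 2 discriminates between states and adds a BC loss. The guarantees for these algorithms, Theorems 3 and 4 of \cite{py}, are the main results of that paper. Each is derived by its own chain of inequalities, which passes back and forth between true and learned dynamics and between samples and expectations. How much of this work is needed?

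Our contribution is one argument for both theorems. It removes the learned model from the objective at the outset, and then treats the BC loss as part of the discriminator. Only the deviations of finitely many fixed sample means remain. The argument also repairs a step of the original proof, in which a concentration bound for a fixed policy is applied to the learned one.

\section{Preliminaries}
We work in the setting of \cite{py}. A Markov decision process has initial distribution $d_0$, discount $\gamma\in(0,1)$, reward $r$ and true dynamics $T_t$. The learned dynamics are $T_l$, and both lie in a discrete class $\mathbb T$. The expert $\pi^*$ lies in a discrete policy class $\Pi$ with $|\Pi|\ge2$. The normalized discounted state and state-action distributions of $\pi$ under $T$ are $d^\pi_T$ and $p^\pi_T$. They satisfy the flow equation
\[
d^\pi_T=(1-\gamma)d_0+\gamma\,p^\pi_TT,\qquad p^\pi_T(s,a)=d^\pi_T(s)\pi(a|s),
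\]
where $pT$ is the law of the next state when $(s,a)\sim p$. We abbreviate
\[
p^\pi=p^\pi_{T_t},\qquad q^\pi=p^\pi_{T_l},\qquad p^*=p^{\pi^*}.
\]
We write $pg$ for the integral of $g$ against $p$, and regard a function of $s$ as a function of $(s,a)$. The value of $\pi$ is $V^\pi=p^\pi r/(1-\gamma)$.

For a behavior policy $\pi^\mu$, the model error is
\[
\epsilon_T=\EX_{(s,a)\sim p^{\pi^\mu}}\|T_t(\cdot|s,a)-T_l(\cdot|s,a)\|_1 .
\]
The coverage coefficient $C<\infty$ satisfies $q^\pi\le Cp^{\pi^\mu}$ for every $\pi\in\Pi$.

The discriminator family $F$ is fixed before the data are drawn. It has one entry
\[
f^{T,\tilde T}_{\pi,\tilde\pi}\in\argmax_{\|f\|_\infty\le1}\,(p^\pi_T-p^{\tilde\pi}_{\tilde T})f
\]
for each choice of $\pi\ne\tilde\pi$ in $\Pi$ and $T,\tilde T\in\mathbb T$. The maximum is over functions of $(s,a)$ for Algorithm 1, and over functions of $s$ for Algorithm 2. We put $f_\pi=f^{T_t,T_t}_{\pi^*,\pi}$. The number of entries is $|F|$, so $|F|\ge|\Pi|(|\Pi|-1)$. We take it to be finite, as the bounds are otherwise vacuous. For $\delta\in(0,1)$, set
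\[
\epsilon_s=\sqrt{\frac{\ln(|F|/\delta)}{M}},\qquad \epsilon_\pi=\sqrt{\frac{\ln(1/\delta)}{M}}.
\]
Rewards lie in an interval of length $R$. The standard normalization $r\in[0,1]$ \cite{ajks} has $R=1$.

\paragraph{Data Assumption}
The expert data are $M$ independent draws $(s_m,a_m)$ from $p^*$, with empirical distribution $\hat p$. The model $T_l$ may depend on all of the data, including these draws.

\section{Existing Analyses}

\paragraph{Known Dynamics}
When $T_l=T_t$, Algorithm 1 is the minimum distance estimate of Yatracos \cite{yatracos,dl} applied to visitation distributions \cite{ajks}. Its analysis rests on Hoeffding's inequality \cite{hoeffding}: if a fixed function $g$ takes values in an interval of length $b$, then for $u>0$,
\begin{equation}\label{hoeff}
\Pr[(\hat p-p^*)g>u]\le e^{-2Mu^2/b^2}.
\end{equation}
This is the only result that our proof quotes.

\paragraph{Learned Dynamics}
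The proof of Theorem 4 in \cite{py} bounds the value gap by a distance between state-action distributions, and splits that distance into a state part and an action part. It introduces two data-dependent maximizing discriminators and bounds the state part in eight steps, adding and subtracting the empirical BC loss on the way. Two of these steps call on a separate lemma about the resolvents $(I-\gamma P^\pi_T)^{-1}$. Theorem 3 has another chain of its own.

The proof of Theorem 4 ends by comparing the empirical and expected BC losses of the output $\hat\pi$, using the deviation bound for a single fixed function. This is not justified, because $\hat\pi$ is chosen from the same sample.

\section{Model-based Offline Imitation Learning}
Both algorithms minimize a loss of the same form. Let $\ell_\pi=0$ for Algorithm 1 and $\ell_\pi(s)=\|\pi^*(\cdot|s)-\pi(\cdot|s)\|_1$ for Algorithm 2, and define
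\[
L_T(\pi)=\max_{f\in F}\,(\hat p-p^\pi_T)f+\hat p\,\ell_\pi .
\]
The output is any minimizer of $L_{T_l}$ over $\Pi$.

\subsection{Algorithm 1}
\textbf{Theorem 1:} \textit{Let $F$ consist of state-action discriminators, and let}
\[
\hat\pi\in\argmin_{\pi\in\Pi}\max_{f\in F}\Big\{\frac1M\sum_{m=1}^Mf(s_m,a_m)-\EX_{p^\pi_{T_l}}[f]\Big\}.
\]
\textit{With probability at least $1-\delta$,}
\[
V^{\pi^*}-V^{\hat\pi}\le\frac{R}{1-\gamma}\Big(2\epsilon_s+\frac{\gamma C\epsilon_T}{1-\gamma}\Big).
\]
\textit{This remains true if $|F|$ counts only distinct functions.}

\subsection{Algorithm 2}
\textbf{Theorem 2:} \textit{Let $F$ consist of state discriminators, and let}
\[
\hat\pi\in\argmin_{\pi\in\Pi}\max_{f\in F}\Big\{\frac1M\sum_{m=1}^Mf(s_m)-\EX_{d^\pi_{T_l}}[f]+\frac1M\sum_{m=1}^M\|\pi^*(\cdot|s_m)-\pi(\cdot|s_m)\|_1\Big\}.
\]
\textit{With probability at least $1-\delta$,}
\[
V^{\pi^*}-V^{\hat\pi}\le\frac{R}{1-\gamma}\Big(2\epsilon_s+\frac{\gamma C\epsilon_T}{1-\gamma}+\epsilon_\pi\Big).
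\]

Appendix A proves the two theorems together. At $R=1$ they give Theorems 3 and 4 of \cite{py}, with $2C\epsilon_T$ improved to $\gamma C\epsilon_T$. At $R=2$ they cover signed rewards $|r|\le1$, and give the versions in the appendix of \cite{py}, where $\epsilon_s$ and $\epsilon_\pi$ are defined to be twice as large.

The idea is to give each policy $\pi\ne\pi^*$ the test function
\[
g_\pi=f_\pi+\ell_\pi ,
\]
which depends on neither the sample nor the learned model. The normalized value gap of $\pi$ is at most its loss under the true dynamics, plus the sampling error of $g_\pi$. The expert's loss under the true dynamics is pure sampling error. Hence any policy whose loss is close to the expert's has a small gap. The BC loss never has to be separated from the objective, and it needs no concentration step of its own.

\subsection{The $|F|$ term and the reward range}
The statements in \cite{py} do not specify the reward range, and they write $F$ in set notation without discussing repeated entries. Our conventions on both points are needed.

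\medskip\noindent
\textbf{Proposition 3:} \textit{Even when $T_l=T_t$, the following hold.}
\begin{enumerate}
\item[i)] \textit{Theorem 4 of \cite{py} is false for $r\in[0,1]$ if $|F|$ counts only distinct functions.}
\item[ii)] \textit{Theorems 3 and 4 of \cite{py} are false for $r\in[-1,1]$ with the undoubled $\epsilon_s$ and $\epsilon_\pi$.}
\end{enumerate}
The examples are in Appendix B, and the proof of the theorems does not use them. If one prefers to count distinct functions, the size of $\Pi$ must enter the bound for Algorithm 2 separately. Inequality \eqref{tail} below then gives Theorem 2 with $2\epsilon_s+\epsilon_\pi$ replaced by
\[
\sqrt{\frac{\ln(2|F|/\delta)}{2M}}+\sqrt{\frac{2\ln(2|\Pi|/\delta)}{M}}.
\]

\section{Related Works}
The algorithms and the form of the bounds are due to Park and Yang \cite{py}, who build on the known-dynamics analysis of \cite{ajks} and the error propagation bounds of \cite{xu}. We know of no other proof of their two theorems.

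Our tools are standard. Testing a candidate distribution with the function that best separates it from a rival is the basis of minimum distance estimation \cite{yatracos,dl}, and Mahalanabis and \v{S}tefankovi\v{c} \cite{ms} use such test functions to write short proofs. Comparing visitation distributions by contraction of the flow equation is also known; see Fan and Ramadge \cite{fr}. What we add is the common reduction of both algorithms through $g_\pi$, the count that recovers the stated constants, and Proposition 3.

Two works on model-based imitation are close to \cite{py}. Chang et al.\ \cite{milo} obtain linear horizon dependence under partial coverage. They analyze a different, pessimistic algorithm, and assume that the true cost belongs to the discriminator class. Rafailov et al.\ \cite{vmail} bound the value gap by a population divergence in the model plus a uniform model error. Neither result implies Theorem 1 or Theorem 2.

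\section{Conclusion}
Both guarantees of \cite{py} follow from one deterministic inequality and a union bound. The limitations of the original setting remain: the discriminator family is finite, the behavior data must cover every policy in $\Pi$, and Algorithm 2 needs the expert's action probabilities at the sampled states.

\appendix
\section{Proofs}
\textbf{Proof of Theorems 1 and 2:}
After shifting and scaling the reward, we may assume $|r|\le1$ and $R=2$. Put
\[
\Delta(\pi)=(1-\gamma)(V^{\pi^*}-V^\pi)=(p^*-p^\pi)r,\qquad \eta=\frac{\gamma C\epsilon_T}{1-\gamma}.
\]
We must bound $\Delta(\hat\pi)$ by $2\eta+4\epsilon_s$ for Algorithm 1, and by $2\eta+4\epsilon_s+2\epsilon_\pi$ for Algorithm 2.

\paragraph{The model}
The distributions $p^\pi$ and $q^\pi$ use the same policy, so their distance equals that of their state marginals. Subtracting the two flow equations gives
\[
\|p^\pi-q^\pi\|_1=\gamma\,\|(p^\pi-q^\pi)T_t+q^\pi(T_t-T_l)\|_1\le\gamma\|p^\pi-q^\pi\|_1+\gamma C\epsilon_T .
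\]
Thus $\|p^\pi-q^\pi\|_1\le\eta$, and so $|L_{T_t}-L_{T_l}|\le\eta$ on $\Pi$. Since $\hat\pi$ minimizes $L_{T_l}$ and $\ell_{\pi^*}=0$,
\begin{equation}\label{opt}
L_{T_t}(\hat\pi)\le2\eta+L_{T_t}(\pi^*)=2\eta+\max_{f\in F}\,(\hat p-p^*)f .
\end{equation}

\paragraph{The test function}
Fix $\pi\ne\pi^*$. Let $r_\pi=r$ for Algorithm 1, and $r_\pi(s)=\EX_{a\sim\pi(\cdot|s)}r(s,a)$ for Algorithm 2. In both cases $p^\pi r=p^\pi r_\pi$ and $p^*(r-r_\pi)\le p^*\ell_\pi$, and $r_\pi$ is a candidate in the maximization that defines $f_\pi$. Hence
\[
\Delta(\pi)=(p^*-p^\pi)r_\pi+p^*(r-r_\pi)\le(p^*-p^\pi)f_\pi+p^*\ell_\pi\le L_{T_t}(\pi)+(p^*-\hat p)g_\pi ,
\]
where the last step uses $f_\pi\in F$. Let $G=\{g_\pi:\pi\ne\pi^*\}$. By \eqref{opt}, either $\hat\pi=\pi^*$ and the gap is zero, or
\begin{equation}\label{key}
\Delta(\hat\pi)\le2\eta+\max_{f\in F}\,(\hat p-p^*)f+\max_{g\in G}\,(p^*-\hat p)g .
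\end{equation}

\paragraph{The union bound}
The families $F$ and $G$ do not depend on the data. If each $g\in G$ takes values in an interval of length $b$, then \eqref{hoeff} and \eqref{key} give, for $u,v>0$,
\begin{equation}\label{tail}
\Pr[\Delta(\hat\pi)>2\eta+u+v]\le|F|e^{-Mu^2/2}+|G|e^{-2Mv^2/b^2}.
\end{equation}
Take $u=2\epsilon_s$, so that the first term equals $\delta^2/|F|$.

For Algorithm 1, $G\subseteq F$ and $b=2$. With $v=2\epsilon_s$, the right side of \eqref{tail} is at most $2\delta^2/|F|$. This is at most $\delta$ when $|F|\ge2$, under either way of counting.

For Algorithm 2, $|G|\le k:=|\Pi|-1$ and $b=4$. With $v=2\epsilon_s+2\epsilon_\pi$, the second term of \eqref{tail} is at most $ke^{-M(\epsilon_s^2+\epsilon_\pi^2)/2}=k\delta/\sqrt{|F|}$. Using $x\le(1+x^2)/2$, the total is at most
\[
\delta\Big(\frac1{|F|}+\frac{k}{\sqrt{|F|}}\Big)\le\delta\Big(\frac12+\frac{k^2+2}{2|F|}\Big).
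\]
Since $|F|\ge k^2+k$, this is at most $\delta$ unless $|F|=|\Pi|=2$.

\paragraph{The smallest families}
Suppose that in Algorithm 1 all entries of $F$ are the same function $f$. Then $(p^*-p^\pi)f$ and its negative both equal $\|p^*-p^\pi\|_1$, so every gap is zero.

Suppose that in Algorithm 2 we have $\Pi=\{\pi^*,\pi\}$ and $|F|=2$. The two maxima in \eqref{key} then add up to $\max_{f\in F}(\hat p-p^*)(f-g_\pi)$. One of the functions $f-g_\pi$ is $-\ell_\pi\in[-2,0]$, and the other takes values in $[-4,2]$. For $w=4\epsilon_s+2\epsilon_\pi$ we have $Mw^2\ge16\ln2+20\ln(1/\delta)$. By \eqref{hoeff}, the failure probability is at most $e^{-Mw^2/2}+e^{-Mw^2/18}\le(2^{-8}+2^{-8/9})\delta<\delta$. \hfill$\square$

\section{Counterexamples}
In both examples $\mathbb T=\{T_t\}$ and the behavior policy chooses actions uniformly, so $\epsilon_T=0$ and $C<\infty$. We again write $\Delta(\pi)=(1-\gamma)(V^{\pi^*}-V^\pi)$.

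\medskip\noindent
\textbf{Proof of Proposition 3 i):}
Take $M=100$, $K=1000$ and $\gamma=\delta=1/2$. The states are $1,\dots,K$ and an absorbing state $z$, and $d_0$ is uniform on $\{1,\dots,K\}$. In state $i$, action $a\in\{0,1\}$ earns reward $a$ and leads to $z$ with probability $a2^{-i}$. Otherwise the next state is drawn from $d_0$. The reward at $z$ is $1$. The class $\Pi$ consists of the policies $\pi_B$, for $B\subseteq\{1,\dots,K\}$, that play $1$ exactly on $B\cup\{z\}$. The expert always plays $1$, which is optimal.

By the flow equation, $\pi_B$ puts mass
\[
\theta_B=\frac{\lambda_B}{1+\lambda_B}<\frac1K,\qquad\text{where }\lambda_B=\frac1K\sum_{i\in B}2^{-i},
\]
on $z$, and spreads the rest uniformly. The numbers $\theta_B$ are distinct. Every discriminator is therefore one of the two functions $\pm(2\cdot\mathbf 1_{\{z\}}-1)$.

With probability at least $1-M/K=0.9$, no sampled state is $z$. On that event,
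\[
L_{T_l}(\pi_B)=2\theta_B+\frac2M\,\#\{m:s_m\notin B\}.
\]
Since $\theta_B<1/M$ and $\theta_B$ is strictly increasing under inclusion, the unique minimizing $B$ is the set of sampled states. Then $\Delta(\hat\pi)\ge1-(M+1)/K>0.89$. With $|F|=2$, the claimed bound is $2\epsilon_s+\epsilon_\pi<0.32$. \hfill$\square$

\medskip\noindent
\textbf{Proof of Proposition 3 ii):}
Take $\gamma=0.8$ and states $1,2,3$, starting from state $1$. States $2$ and $3$ are absorbing, have one action each, and give rewards $1$ and $-1$ respectively. Let $\Pi=\{\pi^*,\pi\}$, where the two policies take the two actions available in state $1$. The expert's action has reward $1$ and next-state law $(5,39,40)/84$. The other action has reward $-1$ and next-state law $(0,1,3)/4$. Then
\[
d^{\pi^*}_{T_t}=(0.21,0.39,0.40),\qquad d^\pi_{T_t}=(0.2,0.2,0.6),\qquad\Delta(\pi)=0.8 .
\]
We have $F=\{\pm r\}$ for Algorithm 1 and $F=\{\pm(1,1,-1)\}$ for Algorithm 2.

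Let $x$ be the vector of empirical state frequencies. The expert's loss is $2|x_3-0.4|$, so each algorithm strictly prefers $\pi$ at the vector $x$ listed below.
\begin{center}
\begin{tabular}{c|cccc}
 & loss of $\pi$ & $x$ & $\mathrm{KL}(x\,\|\,d^{\pi^*}_{T_t})$ & $c$\\ \hline
Algorithm 1 & $2|x_3-0.8|$ & $(0.13,0.26,0.61)$ & $<0.090$ & $0.10$\\
Algorithm 2 & $2|x_3-0.6|+2x_1$ & $(0.13,0.30,0.57)$ & $<0.061$ & $0.07$
\end{tabular}
\end{center}
If $Mx$ is integral, then $M$ independent draws from a law $d$ on three points have frequencies $x$ with probability at least $(M+1)^{-3}e^{-M\,\mathrm{KL}(x\|d)}$ \cite[Theorem 11.1.4]{ct}. When $M$ is a large multiple of $100$, this exceeds $\delta:=2e^{-cM}$. For this $\delta$ we have $\epsilon_\pi<\epsilon_s=\sqrt c$. The claimed bounds on $\Delta(\hat\pi)$ are thus at most $2\sqrt{0.10}$ and $3\sqrt{0.07}$ respectively, and both are less than $0.8$. \hfill$\square$

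\end{document}
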